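# Infinite-time macroscopic description for finite networks of spiking neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** The firing-rate equations of Montbrió, Pazó and Roxin describe infinitely many quadratic integrate-and-fire neurons with Lorentzian currents. We prove time-averaged error bounds for the finite, all-to-all network with instantaneous synapses. They hold from every initial state and do not deteriorate as the observation time grows. For the deterministic network with constant drive, and coupling below a threshold independent of the size $N$, the filtered firing rate approaches the predicted value in mean square. For arbitrary coupling and bounded drive, the spike count and the voltage distribution follow solutions of the equations in most time windows, provided the phases receive small random kicks once per unit time. For the usual samplings of the currents, the long-time errors decay as powers of $N$, and the kicks may be as small as $\exp(-N^\alpha)$ with $0<\alpha<1/5$. Time reversal shows that the second result fails without kicks.

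---

Firing-rate models are mostly used to predict what a neuronal population does in the long run. Their derivations, however, send the number of neurons to infinity first. A simulated or biological network has a fixed size, and the two limits need not commute.

The question can be posed precisely for quadratic integrate-and-fire (QIF) neurons. Montbrió, Pazó and Roxin [1] obtained two exact firing-rate equations (FREs) for the infinite network from a Lorentzian ansatz, equivalent to that of Ott and Antonsen [2]. Attraction to the ansatz was subsequently studied by Pietras and Daffertshofer [3]. Pietras, Cestnik and Pikovsky [4] described transients away from it exactly, assuming analytic dependence on the quenched currents. Dietert and Fernandez [5] proved attraction for the Kuramoto model. These results concern infinite populations.

For finite networks, Buice and Chow [6] developed a system-size expansion, and Klinshov and Kirillov [7] approximated the corrections by shot noise. The classical mean-field estimate grows exponentially in time [5], so it reaches times of order $\log N$. Times of order $\sqrt N$ have been treated for disordered Kuramoto oscillators with noise of fixed strength [8]. Uniform-in-time limits are known for Kuramoto models that synchronize completely [9,10]. A heterogeneous QIF network has neither of these sources of relaxation: some neurons rest, others oscillate indefinitely, and some lie arbitrarily close to threshold.

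Here we bound the time-averaged error of the FREs for a finite network, over arbitrarily long times and from every initial state. Theorem 1 treats the firing rate of the deterministic model at weak, size-independent coupling and constant drive. Theorem 2 treats arbitrary coupling and bounded drive under very small random kicks. The main tool for Theorem 1 is an identity, Eq. (14), for the dependence of a spike train on its initial phase.

## I. Model description

The voltages of the $N$ neurons obey
$$dV_j=[V_j^2+\eta_j+I(t)]\,dt+J\,dR_N .\tag{1}$$
A neuron spikes on reaching $+\infty$ and restarts from $-\infty$. The function $R_N(t)$ is the total number of spikes in $(0,t]$ divided by $N$, and $I$ is bounded and measurable.

For $\operatorname{Im}Q>0$, let $P_Q$ denote the Lorentzian law, or its density, with center $\operatorname{Re}Q$ and half-width $\operatorname{Im}Q$. The currents sample $g=P_\zeta$, where $\zeta=\bar\eta+i\Delta$. With $Q=v+i\pi r$, the FREs of [1] read
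$$\dot Q=Q^2+\zeta+I(t)+Jr ,\tag{2}$$
and they predict the voltage distribution $P_Q$.

Let $g_N$ be the empirical distribution of the currents. We measure the quality of the sample by
$$\varepsilon=N^{-1/2}+\sup_{\text{intervals }\beta}|g_N(\beta)-g(\beta)|+\Big|\int\sqrt{\eta^+}\,d(g_N-g)\Big|,\tag{3}$$
and assume $\varepsilon\le1$ throughout. The quantiles $\eta_j=\bar\eta+\Delta\tan[\frac\pi2\frac{2j-N-1}{N+1}]$ give $\varepsilon=O(N^{-1/2})$. Independent sampling gives $\mathbb E\varepsilon=O(N^{-1/2}\log N)$ (Appendix A). Positive constants $C,c$ never depend on $N$, the sample or the initial state.

### A. Linear formulation

Consider one neuron with current $\eta$ and a prescribed input $q$. An input is a real measure in time, consisting of a bounded density and locally finitely many atoms. The substitution $V=-\dot\psi/\psi$ gives
$$d\dot\psi=-\psi\,(\eta\,dt+dq).\tag{4}$$
We take $\dot\psi$ right-continuous. The transfer matrix $U_\eta(t,s)$ of (4) has determinant one and is entire in $\eta$.

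For real solutions write $(\psi,\dot\psi)\propto(\sin\varphi,\cos\varphi)$, so that $V=-\cot\varphi$. Spikes are zeros of $\psi$, at which $\varphi$ crosses $\pi\mathbb Z$ upwards. The flow of the lifted phase is increasing and commutes with translation by $\pi$. It is also strictly increasing in $\eta$, by Sturm comparison.

For complex solutions, $F=-\operatorname{Im}(\dot\psi\bar\psi)=|\psi|^2\operatorname{Im}V$ satisfies
$$\dot F=\operatorname{Im}\eta\;|\psi|^2 .\tag{5}$$

Appendix A shows that (1) exists for all time and that its input $q_N=I\,dt+J\,dR_N$ satisfies
$$R_N(n+1)-R_N(n)\le C,\qquad |q_N|((n,n+1])\le K\tag{6}$$
for a constant $K$. We call any input obeying the second bound *admissible*. On a unit time interval, an admissible input gives
$$\#\text{spikes}\le C(1+\sqrt{\eta^+}),\qquad \log\|U_\eta\|\le C(1+\sqrt{|\eta|}).\tag{7}$$
The second bound also holds for complex $\eta$. We will also use
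$$\int_{|\eta|\ge H}(1+\sqrt{\eta^+})\,d(g_N+g)\le C(H^{-1/2}+\varepsilon H^{1/2}),\qquad H\ge1.\tag{8}$$

### B. Driven infinite population

The following is the calculation of [1] in the form we need. Driving an infinite population with the output of a finite one is an idea from [7].

**Lemma 1.** *Start an infinite population with law $g\otimes P_{Q_0}$. Apply a common admissible input and, optionally, common phase rotations at integer times. Let $Q(t)$ be the corresponding complex voltage with $\eta=\zeta$ and $Q(0)=Q_0$. Then the voltage law is $P_{Q(t)}$, and the mean spike measure is $\pi^{-1}\operatorname{Im}Q(t)\,dt$.*

*Proof.* For $\operatorname{Im}\eta\ge0$, solve (4) from $(1,-Q_0)$ and set $Q_\eta=-\dot\psi/\psi$. Rotations preserve $F$, so $F\ge\operatorname{Im}Q_0$ and $\psi$ never vanishes.

For real $\eta$, consider the solutions $\operatorname{Re}(e^{i\vartheta}\psi)$ with $\vartheta$ uniform. Their voltages $\operatorname{Re}Q_\eta-\operatorname{Im}Q_\eta\tan(\vartheta+\arg\psi)$ have law $P_{Q_\eta}$. The powers of $(Q_\eta-i)/(Q_\eta+i)$ are bounded and analytic in $\eta$, so Poisson's formula gives the first claim.

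On an interval $(s,t]$ without rotations, $\arg\psi$ decreases at rate $\operatorname{Im}Q_\eta$. The mean spike count is therefore $\operatorname{Im}G(\eta)/\pi$, where
$$G(\eta)=\int_s^tQ_\eta\,dt'=-\log[\psi(t)/\psi(s)].$$
This function is analytic up to the real axis and has nonnegative imaginary part. Its Herglotz representation gives $\operatorname{Im}G(\zeta)=b\Delta+\int\operatorname{Im}G\,dg$, where $b=\lim G(\eta)/\eta$ along $\arg\eta=\pi/4$. By (7) and $|\psi|\ge F/|\dot\psi|$, we have $\operatorname{Re}G=O(\sqrt{|\eta|})$. Hence $b=0$. ∎

## II. Results

### A. Firing rate of the deterministic network

Set $I=0$, since a constant drive can be absorbed in $\bar\eta$. Fixed points of (2) solve $\pi r=\operatorname{Re}\sqrt{\zeta+Jr}$. For $|J|<2\pi\sqrt\Delta$ the contraction principle gives a unique solution $r_*$. The corresponding $Q_*=i\sqrt{\zeta+Jr_*}$ has negative real part.

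We observe the network through the filtered rate
$$r_N(t)=\int_{(0,t]}e^{-(t-s)}\,dR_N(s).$$

**Theorem 1.** *There are $J_0>0$ and $C$, depending only on $\bar\eta$ and $\Delta$, with the following property. If $I=0$ and $|J|\le J_0$, then for every initial state and every $T\ge1$,*
$$\frac1T\int_0^T|r_N(t)-r_*|^2\,dt\le C\big(T^{-1/2}+\varepsilon^{1/10}\big).\tag{9}$$

Thus, for this observable, the limits of large size and long time can be taken in either order. A bound at every instant is impossible. Running the dynamics backwards produces an initial state from which all neurons fire together at any prescribed time, and $r_N$ then jumps by one. We prove Theorem 1 in Secs. II C–E.

### B. Arbitrary coupling and non-stationary inputs

Now add $\sigma\xi_{j,n}$ to the phase $\varphi_j$ at each integer time $n\ge0$, where the $\xi_{j,n}$ are independent and uniform on $[-1,1]$. A kick follows any pulse arriving at the same time, and it neither emits nor cancels spikes.

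Forced FREs can be chaotic [1], so we compare trajectories on windows of a fixed integer length $w\ge1$. Let $\rho_N(t)$ be the empirical voltage distribution. Let $d$ be the largest discrepancy between two laws over arcs of $\mathbb R\cup\{\infty\}$. Define
$$\mathcal E(n)=1\wedge\inf_Q\ \sup_{n\le t<n+w}\Big\{\Big|R_N(t)-R_N(n)-\int_n^tr\,ds\Big|+d\big(\rho_N(t),P_{Q(t)}\big)\Big\},$$
where $Q=v+i\pi r$ ranges over solutions of (2) on $[n,n+w]$ with $r>0$.

**Theorem 2.** *For every $J$, every bounded $I$, every $0<\sigma\le1$, every initial state and every integer $T\ge1$, the kicked network satisfies*
$$\mathbb E\,\frac1T\sum_{n=0}^{T-1}\mathcal E(n)\le C\Big\{\sigma+\big[(T^{-1}+\varepsilon^{2/5})\log(e/\sigma)\big]^{1/13}\Big\}.\tag{10}$$
*The expectation is over the kicks, and $C$ depends only on $\bar\eta,\Delta,J,\sup|I|$ and $w$.*

For quantile currents, the bound tends to zero uniformly in $T\ge N^{1/5}$ whenever $\sigma\to0$ and $\log(1/\sigma)=o(N^{1/5})$. The proof is in Appendix C.

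The kicks cannot be omitted. In particular, Theorem 1 cannot be extended to the full pair of FREs.

**Proposition 3.** *Let $I=0$ and $\sigma=0$. For every $J$ and $w$ there is $c>0$ such that, for every $N$ and $T$, some initial state has $T^{-1}\sum_{n<T}\mathcal E(n)\ge c$.*

*Proof.* Take a trajectory on $[0,T+w-1]$. Reversing time and the signs of the voltages gives another trajectory, up to the convention at jumps.

Suppose both have error below a small $\delta$ on corresponding windows. We then obtain pairs $(r,v)$ and $(\tilde r,\tilde v)$, whose Lorentzians are within $2\delta$, with
$$\dot r=\Delta/\pi+2rv,\qquad \dot{\tilde r}=-\Delta/\pi+2\tilde r\tilde v .$$
Closeness implies $|\log(r/\tilde r)|\le C\delta$ and $|v-\tilde v|\le C\delta r$. To see this, reduce affinely to $Q=i$ and compare the means of $(V-i)/(V+i)$. Hence
$$\frac d{dt}\log(r/\tilde r)\ge\frac{\Delta}{\pi r}-C\delta r .$$
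By (6), $\int r\le C$ on the window, so $\int r^{-1}\ge c$. Integration forces $\delta\ge c$. The two errors therefore sum to at least $c$ on every pair of windows, and one of the trajectories has average error at least $c/2$. ∎

### C. Dependence of a spike train on its initial phase

In the rest of Sec. II, $I=0$, there are no kicks, and $|J|$ is sufficiently small. Constants depend only on $\bar\eta$ and $\Delta$.

Fix an integer $1\le\ell\le\varepsilon^{-1/10}$ and put
$$L=\ell^2,\qquad \nu=(dR_N-r_*dt)\,1_{(0,L]},\qquad u=J\nu .$$
On $[0,L]$ each neuron solves (4) with input $u$ and shifted current $E=\eta+Jr_*$. We label neurons by $E$, whose limiting density we call $\tilde g$. By (6), $u$ has mass at most $C|J|$ per unit time.

We use the norm dual to $\|A\|_{H^1}^2=\int(A^2+\dot A^2)\,dt$, namely
$$\|u\|^2=\|(e^{-t}1_{t\ge0})*u\|_2^2=\tfrac12\iint e^{-|t-s|}\,du(t)\,du(s).\tag{11}$$
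Suppose a measure with bounded mass per unit time is cut into $m$ consecutive pieces. By the last expression, its squared norm differs from the sum of their squared norms by at most $Cm$.

Put $Y=(\|u\|^2+\ell)^{1/2}$. Our aim is the bound $\|\nu\|\le CY$. Since it is linear in $\|u\|$, the feedback can then be absorbed for small $J$.

A *test function* is a real Lipschitz function $A$ supported in $[0,L]$. Let $S_E^A(\varphi)$ be the sum of $A$ over the spike times of a neuron with initial phase $\varphi$. Write $\operatorname{osc}S=\max S-\min S$, and
$$[S]^2=\sum_{p\ge1}p|\hat S_p|^2,\qquad \hat S_p=\frac1\pi\int_0^\pi Se^{-2ip\varphi}\,d\varphi .$$
Let $n_E$ be the largest possible number of spikes in $(0,L]$, and set
$$D(E)=1+\log\Big(1+n_E\max_{0\le t\le L}\|U_E(t,0)\|^2\Big).$$
Finally, let $\Psi_E(t,\cdot)$ be the solution that vanishes at time $t$ with unit derivative.

**Lemma 2.** *For real $E$,*
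$$\operatorname{osc}S_E^A\le\|\dot A\|_1,\tag{12}$$
$$\operatorname{osc}S_E^A\le C\big(\sqrt{D(E)}\,[S_E^A]+\|\dot A\|_2\big).\tag{13}$$
*For $\operatorname{Im}z>0$,*
$$\int[S_E^A]^2P_z(E)\,dE=-\frac1{4\pi^2}\iint\dot A(t)\dot A(t')\log|\Psi_z(t,t')|\,dt\,dt'.\tag{14}$$

*Proof.* Let $\psi_1,\psi_2$ start from $(1,0)$ and $(0,1)$. Write $\psi_1+i\psi_2=\varpi e^{i\Phi}$ with $\Phi(0)=0$. Then $\dot\Phi=\varpi^{-2}$ and $\varpi\le\|U_E(t,0)\|$.

The solution with initial phase $\varphi\in[0,\pi)$ is $\varpi\sin(\Phi+\varphi)$. It fires $\lfloor(\Phi(t)+\varphi)/\pi\rfloor$ times up to time $t$. Two such counting functions differ by at most one, and integration by parts gives (12).

Changing variables from phase to spike time gives
$$\hat S_p=\frac{i}{2\pi p}\int\dot A\,e^{2ip\Phi}\,dt,\qquad \int_0^\pi|\partial_\varphi S|^2\,d\varphi\le n_E\int\dot A^2\varpi^2\,dt .$$
Split $\sum_{p\ge1}|\hat S_p|$ at $p=e^{D-1}$ and apply Cauchy–Schwarz to each part. This proves (13), by the argument of Brezis and Gallouët [11].

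Next, Abel summation of $\sum_p p^{-1}\cos2px=-\log|2\sin x|$ gives
$$[S]^2=-\frac1{4\pi^2}\iint\dot A(t)\dot A(t')\log|2\sin(\Phi(t')-\Phi(t))|\,dt\,dt'.$$
The singularities are integrable because $\Phi$ is bi-Lipschitz. We have $\Psi_E(t,t')=\varpi(t)\varpi(t')\sin(\Phi(t')-\Phi(t))$ and $\int\dot A=0$. The logarithm may therefore be replaced by $\log|\Psi_E|$.

For $t\ne t'$, the function $E\mapsto\Psi_E(t,t')$ is entire of order at most $1/2$, by (7). Its zeros are real, by (5). Poisson's formula, applied to the factors of its Hadamard product, gives $\int\log|\Psi_E|\,P_z(E)\,dE=\log|\Psi_z|$.

Fubini's theorem now yields (14). It applies because $\log^+|\Psi_E|=O(1+\sqrt{|E|})$, while $\log|\Psi_z|$ has only a logarithmic singularity on the diagonal. ∎

We denote the positive quadratic form (14), and its polarization, by $\mathcal B_z$.

### D. Average over the currents

Neurons near the threshold $E=0$ are the most sensitive to the input. To control them we take $z$ close to zero and remove the times at which $u$ is large on the corresponding scale.

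**Lemma 3.** *Let $0<\gamma\le1$. A test function with $\|A\|_{H^1}\le1$ splits into test functions $A^{\rm g}+A^{\rm b}$ such that*
$$\|A^{\rm g}\|_{H^1}\le C,\qquad \mathcal B_{i\gamma^2}(A^{\rm g},A^{\rm g})\le C,\qquad \|\dot A^{\rm b}\|_1\le C\gamma^{-2}\|u\| .$$
*For $\gamma=1$ one can take $A^{\rm b}=0$.*

*Proof.* Put $A_m(t)=(1-|\gamma t-m|)^+A(t)$. Then $A=\sum_mA_m$ and $\sum_m\|A_m\|_{H^1}^2\le C$.

Fix a small absolute constant $c_1$. Call $m$ *good* if $|u(\Omega)|\le c_1\gamma$ for every interval $\Omega\subset\gamma^{-1}[m-2,m+2]$, and *bad* otherwise. Let $A^{\rm g}$ and $A^{\rm b}$ be the sums over good and bad indices. Both are bounded in $H^1$. If $\gamma=1$, all indices are good for small $J$.

*Bad indices.* One of $\pm u$ is bounded below by $-dt$, say $u\ge-dt$. For each bad $m$ choose an offending interval $\Omega$. Approximate $1_\Omega$ by a trapezoid $\Theta_m$ with ramps of width $c_1\gamma/2$. Place the ramps outside $\Omega$ if $u(\Omega)>0$. Otherwise place them inside, which is possible since then $|\Omega|>c_1\gamma$. In both cases
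$$\Big|\int\Theta_m\,du\Big|\ge c_1\gamma/2,\qquad \|\Theta_m\|_{H^1}^2\le C/\gamma .$$
These trapezoids have bounded overlap. Summing them with suitable signs shows that their number $n_{\rm b}$ obeys $n_{\rm b}\gamma\le C\|u\|\sqrt{n_{\rm b}/\gamma}$. Thus $A^{\rm b}$ is supported on a set of length at most $C\|u\|^2\gamma^{-4}$. Cauchy–Schwarz gives the bound on $\dot A^{\rm b}$.

*Good indices.* The form (14) and the products $\|A_m\|_2\|\dot A_m\|_2$ are invariant under rescaling of time. We may therefore take $\gamma=1$ and $z=i$, and prove
$$\mathcal B_i(A^{\rm g},A^{\rm g})\le C\sum_m\|A_m\|_2\|\dot A_m\|_2 .\tag{15}$$
By positivity, it suffices to treat the good indices in one residue class modulo 3.

On a good interval $[m-2,m+2]$, let $W$ be a primitive of $u$ vanishing at a chosen point, so that $|W|\le c_1$. With $\chi=\dot\psi+W\psi$,
$$\dot\psi=\chi-W\psi,\qquad \dot\chi=-(i+W^2)\psi+W\chi .$$
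The transfer matrices are thus within $Cc_1$ of those for $u=0$. For small $c_1$, every solution consequently satisfies, on each unit subinterval,
$$\int|\psi|^2\,dt\ge c\,(|\psi|^2+|\dot\psi|^2)\quad\text{evaluated at either endpoint.}\tag{16}$$

Consider first a diagonal term, and put $\tau=t'-t$. For $t,t'\in[m-1,m+1]$ the same system gives $\partial_{t'}\Psi_i=1+O(|\tau|)$ and $\Psi_i=\tau+O(\tau^2)$. Comparison with $\sin(\sqrt i\,\tau)/\sqrt i$ gives $|\Psi_i|\ge c|\tau|$. Hence $\partial_{t'}\log|\Psi_i/\tau|$ is bounded.

In (14), the kernel $\log|\tau|$ contributes a multiple of $\int|\omega||\hat A_m(\omega)|^2d\omega$. The remainder can be integrated by parts once. Together these give
$$\mathcal B_i(A_m,A_m)\le C\|A_m\|_2\|\dot A_m\|_2 .$$

Now let $m<m'$ be good indices of the class, with $k$ others between them. Take $t\in[m-1,m+1]$, $t'\in[m'-1,m'+1]$ and $\psi=\Psi_i(t,\cdot)$. By (5) and (16), $F(t+1)\ge c$. Moreover, $F$ never decreases, and it grows by a factor of at least $1+c$ at each intermediate good index.

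Applying (16) on $[t'-1,t']$ gives $F(t')\ge c|\dot\psi(t')|^2$. Since $F\le|\psi||\dot\psi|$, it follows that
$$|\Psi_i(t,t')|^2\ge cF(t')\ge c(1+c)^k .$$
Constancy of the Wronskian gives $\partial_t\partial_{t'}\log\Psi_i=\Psi_i^{-2}$. Two integrations by parts then yield
$$|\mathcal B_i(A_m,A_{m'})|\le C(1+c)^{-k}\|A_m\|_2\|A_{m'}\|_2 .$$
Summing these bounds, and using $\|A_m\|_2\le C\|\dot A_m\|_2$, proves (15). ∎

The factor $D(E)$ and the spikes of subthreshold neurons are controlled by a trace formula of Zakharov–Faddeev type [12]. Deift and Killip [13] used such formulas to bound scattering coefficients, and Killip, Vişan and Zhang [14] developed related estimates in $H^{-1}$. Appendix B proves the version we need.

**Lemma 4.** *The solution of $dQ=(Q^2+\zeta+Jr_*)\,dt+du$ with $Q(0)=Q_*$ satisfies $\|Q-Q_*\|_2\le C\|u\|$. Moreover,*
$$n_E\le1+CY^2|E|^{-3/2}\quad(E<0),\qquad \int_0^\infty\frac{\sqrt E\,D(E)}{(1+E)^2}\,dE\le CY^2.\tag{17}$$

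We claim that every test function with $\|A\|_{H^1}\le1$ satisfies
$$\int\operatorname{osc}S_E^A\;\tilde g(E)\,dE\le CY .\tag{18}$$

For $E<0$ there are boundedly many spikes per unit time. The sum of $A^2$ over the spikes is therefore at most $C$, and $|S_E^A|\le C\sqrt{n_E}$. By (17) and the local integrability of $|E|^{-3/4}$, this range contributes at most $CY$.

For $E\ge1$, the density $\tilde g$ is bounded by multiples of both $P_i(E)$ and $\sqrt E(1+E)^{-2}$. Combine (13), Cauchy–Schwarz, (17) and Lemma 3 with $\gamma=1$. The contribution is again at most $CY$.

Split the remaining range into intervals $[b,2b)$, with $b=\frac12,\frac14,\dots$, and use Lemma 3 with $\gamma=b^{3/8}$. On such an interval $P_{i\gamma^2}\ge c\gamma^{-2}$, so
$$\int_b^{2b}[S_E^{A^{\rm g}}]^2\,dE\le Cb^{3/4},\qquad \int_b^{2b}D(E)\,dE\le CY^2b^{-1/2}.$$
Applying (13) to $A^{\rm g}$ and (12) to $A^{\rm b}$ gives
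$$\int_b^{2b}\operatorname{osc}S_E^A\,dE\le C\big(Yb^{1/8}+b+\|u\|b^{1/4}\big).$$
The sum over $b$ converges, proving (18).

The maximum $S^{\max}(E)=\max_\varphi S_E^A(\varphi)$ exceeds the average over the initial law $P_{Q_*}$ by at most $\operatorname{osc}S_E^A$. Lemmas 1 and 4, together with (18), therefore give
$$\int S^{\max}\,\tilde g\,dE\le r_*\int A\,dt+CY .\tag{19}$$

### E. Return to the finite network

It remains to replace the integral in (19) by an average over the actual currents $E_j$. Individual trajectories can depend on $E$ with exponential sensitivity. The *set* of possible spike patterns, however, changes at only polynomially many values of $E$.

Replace $A$ by the step function equal to $A(t_i)$ on $(t_i,t_{i+1}]$, where $t_i=i/\ell$. By (7) and Cauchy–Schwarz, this changes every spike sum by at most $C(1+\sqrt{\eta^+})\sqrt\ell$. Both sums are bounded by $C(1+\sqrt{\eta^+})\ell$. By (8), discarding the currents $\eta>\ell$ costs at most $C\sqrt\ell$.

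The new spike sum depends only on the integers $\lfloor(\Phi(t_i)+\varphi)/\pi\rfloor$. The possible vectors of these integers, as $\varphi$ varies, are determined by the ordering of the points $\Phi(t_i)+\pi\mathbb Z$. This ordering changes only when $\Psi_E(t_i,t_k)=0$ for some $i<k$.

There are $O(\ell^6)$ such pairs. Monotonicity of the phase in $\eta$, together with (7), shows that each pair gives $O(L\sqrt\ell)$ zeros with $\eta\le\ell$. On that range the new maximum is therefore constant on each of $O(\ell^{17/2})$ intervals, some of which are single points. Its size there is $O(\ell^{3/2})$. By (3), its sampling error is at most $C\ell^{10}\varepsilon\le C$.

Consequently, whatever the initial state,
$$\int A\,dR_N\le\frac1N\sum_jS^{\max}(E_j)\le r_*\int A\,dt+CY .$$
Now take the supremum over $A$. Cutting off a general $H^1$ function within unit distance of $0$ and $L$ multiplies its norm by at most a constant and, by (6), costs an additive constant. Thus
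$$\|\nu\|\le CY\le C\big(|J|\,\|\nu\|+\sqrt\ell\big).$$
For $|J|\le J_0$ with $J_0$ small enough, this gives $\|\nu\|^2\le C\ell$.

The same bound holds on every consecutive window of length $L$. Choose $\ell=\lfloor\min(T^{1/2},\varepsilon^{-1/10})\rfloor$ and cover $[0,T]$ by at most $2T/L$ windows. By (11) and the remark following it,
$$\int_0^T|r_N(t)-r_*(1-e^{-t})|^2\,dt\le CT/\ell .$$
This proves Theorem 1. ∎

## III. Conclusions

The FREs were derived for an infinite network on the Lorentzian manifold. We have shown that they also control time averages of a finite network, from every initial state and with no upper limit on the observation time. At weak coupling and constant drive this holds for the firing rate of the unperturbed model. At arbitrary coupling and bounded drive it holds for spike counts and voltages, under kicks that may be stretched-exponentially small in $N$.

We have not computed $J_0$, and we do not expect the exponents to be optimal. The infinite-time behavior of the deterministic network at strong coupling also remains open. By Proposition 3, a result covering its voltage distribution would have to exclude some initial states.

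## Appendix A: Elementary bounds

Consider an interval of length at most one on which $|q|$ has mass $m$. Put $k^2=1+\eta^++m$ and $V=-k\cot\vartheta$. Then $d\vartheta\le k\,dt+|dq|/k$, including at atoms. So $\vartheta$ advances by at most $2k$, and the neuron fires at most $1+k$ times.

The number $X$ of spikes per neuron in any initial part of $(n,n+1]$ therefore satisfies
$$X\le1+\int\sqrt{\eta^+}\,dg_N+\sqrt{1+\sup|I|+|J|X}.$$
This excludes accumulation of spikes and proves (6), with or without kicks. It also gives the first bound in (7). The second is Gronwall's inequality in the norm $\sqrt{1+|\eta|}\,|\psi|+|\dot\psi|$.

For (8), the function $\min(\sqrt{\eta^+},\sqrt H)$ has sampling error at most $\varepsilon\sqrt H$. Hence $(\sqrt{\eta^+}-\sqrt H)^+$ has sampling error at most $2\varepsilon\sqrt H$. Now use $g_N(|\eta|\ge H)\le C/H+2\varepsilon$.

Finally, the last term of (3) equals $|\int_0^\infty(g_N-g)(\eta>y^2)\,dy|$. For quantiles, the integrand is at most $C\min\{N^{-1},(1+y)^{-2}\}$ in modulus. For independent samples its mean modulus is at most $C\min\{N^{-1/2}(1+y)^{-1},(1+y)^{-2}\}$. The interval discrepancy is $O(1/N)$ in the first case. In the second it is $O(N^{-1/2})$ in mean, by the Dvoretzky–Kiefer–Wolfowitz inequality. These estimates give the stated sizes of $\varepsilon$.

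## Appendix B: Proof of Lemma 4

### Response to a small input

For $\operatorname{Re}\lambda>0$ consider
$$dy=(-2\lambda y+y^2)\,dt+du,\qquad y(0)=0.\tag{B1}$$
Equivalently, $y=e_\lambda*u+e_\lambda*y^2$ with $e_\lambda=e^{-2\lambda t}1_{t\ge0}$.

If $\operatorname{Re}\lambda$ is bounded below, then $\|e_\lambda*u\|_\infty\le C|J|$. Also $\|e_\lambda\|_1=1/(2\operatorname{Re}\lambda)$. For small $J$, the bound $|y|\le\operatorname{Re}\lambda$ on $[0,t)$ thus implies $|y(t)|\le\frac34\operatorname{Re}\lambda$, so it holds for all time.

Young's inequality now gives $\|y\|_2\le2\|e_\lambda*u\|_2\le C_\lambda\|u\|$, with $C_\lambda$ locally bounded. Taking $\lambda=-Q_*$ proves the first claim.

### Trace formula

At $E=k^2$, let $\psi=e^{-ikt}$ to the left of the support of $u$. To its right, write $\psi=a(k)e^{-ikt}+b(k)e^{ikt}$. The function $f=e^{ikt}\psi$ obeys
$$f(t)=1-\int_{(0,t]}\frac{e^{2ik(t-s)}-1}{2ik}f(s)\,du(s),\qquad a(k)=1+\frac1{2ik}\int f\,du .$$
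Thus $ka(k)$ is entire, and $a\to1$ at infinity in the closed upper half-plane. For real $k\ne0$, the Wronskian gives $|a|^2=1+|b|^2$.

The zeros of $a$ in the upper half-plane are finitely many points $i\kappa_m$, where $-\kappa_m^2$ are the eigenvalues of $-d^2/dt^2-u$.

For real $\kappa\ge1$, the voltage at $k=i\kappa$ is $-\kappa+y_\kappa$, where $y_\kappa$ solves (B1) with $\lambda=\kappa$. Hence $a(i\kappa)=\exp(-\int_0^\infty y_\kappa)\ne0$, so all $\kappa_m<1$. Integrating (B1) gives
$$\kappa\log a(i\kappa)=-\tfrac12u(\mathbb R)-\tfrac12\int_0^\infty y_\kappa^2\,dt .$$
On the other hand, the Poisson–Jensen formula gives
$$\kappa\log a(i\kappa)=\frac1\pi\int_{\mathbb R}\frac{\kappa^2\log|a(k)|}{k^2+\kappa^2}\,dk-\sum_m2\kappa\operatorname{artanh}\frac{\kappa_m}\kappa .$$
Subtract the value at $\kappa=1$ from that at $\kappa=2$. Since $2\operatorname{artanh}x-4\operatorname{artanh}(x/2)\ge x^3/2$, we obtain
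$$\frac3\pi\int_{\mathbb R}\frac{k^2\log|a(k)|}{(k^2+1)(k^2+4)}\,dk+\frac12\sum_m\kappa_m^3\le\frac12\|y_1\|_2^2\le C\|u\|^2.\tag{B2}$$

Suppose a solution at $E<0$ has $n$ zeros. Its pieces between consecutive zeros are $n-1$ disjointly supported functions with Rayleigh quotient $E$. By the min–max principle, at least $n-1$ of the $\kappa_m^2$ are at least $|E|$. Now (B2) gives the first bound in (17).

For $E=k^2>0$, cut $(0,L]$ into $\ell$ blocks of length $\ell$. Let $u_i$ be the restrictions of $u$, and let $a_i$ be their scattering coefficients. The transfer matrix over a full block has norm at most $2(k+k^{-1})|a_i(k)|$. Over part of a block, its log norm is at most $C\ell+\log(1+E)$, by Gronwall's inequality for $(1+E)\psi^2+\dot\psi^2$. With (7), this yields
$$D(E)\le2\sum_{i=1}^\ell\log|a_i(k)|+C\ell(1+|\log E|).$$
Apply (B2) to each block and use $\sum_i\|u_i\|^2\le\|u\|^2+C\ell$. The second bound in (17) follows. ∎

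## Appendix C: Proof of Theorem 2

We use the disk coordinate $z=e^{2i\varphi}=(V-i)/(V+i)$, in which the flow acts by Möbius maps [15]. Given an admissible input and a sequence $\omega$ of common kicks, let $M_\eta(n,m)$ be the map from just after time $m$ to just after time $n$. For real $\eta$ it is an automorphism of the disk.

### The driven mean field

We first need the familiar contraction at a complex spectral parameter (compare [16]). Start (4) at $\eta=\zeta$ from a unit vector with $F\ge0$. Over a unit interval, $(\psi,\dot\psi)$ stays bounded.

Also $\sup|\psi|\ge c$. Otherwise $\dot\psi$ would remain near a number of modulus one, forcing $\psi$ to change by at least $1/2$. Since $\psi$ is Lipschitz, (5) gives $F\ge c$ at the end of the interval.

Because $1-|z|^2=4F/|\dot\psi-i\psi|^2$, each unit step maps the closed disk into $|z|\le\varrho$, for a fixed $\varrho<1$. By the Schwarz–Pick lemma, it contracts hyperbolic distances by the factor $\varrho$.

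Let $Q$ solve $dQ=(Q^2+\zeta)\,dt+dq_N$ with $Q(0)=i$ and no kicks. At integer times its disk coordinate satisfies $|z|\le\varrho$. By (5) it stays in a compact subset of the upper half-plane in between. Define
$$e_n=\sup_{n\le t\le n+1}\Big\{\Big|R_N(t)-R_N(n)-\frac1\pi\int_n^t\operatorname{Im}Q\,ds\Big|+d(\rho_N(t),P_{Q(t)})\Big\},$$
where the right endpoint is taken before its kick.

Subtract from $Q$ the real function $J[R_N(t)-R_N(n)-\pi^{-1}\int_n^t\operatorname{Im}Q\,ds]$. On $[n,n+w]$ the result solves (2) up to a forcing of size $O(e_n+\dots+e_{n+w-1})$. If this sum is small, Gronwall's inequality gives
$$\mathcal E(n)\le C(e_n+\dots+e_{n+w-1}).\tag{C1}$$
Otherwise (C1) follows from $\mathcal E\le1$.

### Windows and bins

In this appendix put
$$L=\lfloor\min(T,\varepsilon^{-2/5})\rfloor,\qquad \Lambda=\log(e/\sigma),\qquad \lambda=\lfloor(L/\Lambda)^{1/13}\rfloor .$$
We may assume $\lambda\ge1$, since otherwise (10) is trivial. Note that $\varepsilon\le L^{-5/2}$ and $L^5\le N$. Divide $[-\lambda^2,\lambda^2)$ into $B=2\lambda^3$ bins $\beta$ of width $h=1/\lambda$.

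Consider a window of length $L$ and relabel its start as time $0$. Condition on the past before the kick at that time, and let $z_j^0$ be the states before this kick.

Let $\mu_n$ be the empirical joint law of current and phase just after time $n$. For comparison, start the population of Lemma 1 from $g\otimes P_{Q(0)}$. Drive it with $q_N$ and with an independent sequence $\omega$ of common kicks at times $1,2,\dots$, distributed like those of one neuron. Let $\bar\mu_n$ be its law averaged over $\omega$. We will show that, for $p\ge1$,
$$\mathbb E\,\frac1L\sum_{n<L}\sum_\beta\Big|\int_{\eta\in\beta}z^p\,d(\mu_n-\bar\mu_n)\Big|\le Cp\sqrt{B\Lambda/L}.\tag{C2}$$

*Step 1: sampling the currents.* Take any admissible input, any $\omega$, any interval $\beta$ (possibly $\mathbb R$), and $0\le m\le n\le L$. Then
$$\Big|\int_\beta M_\eta(n,m)(z)^p\,d(g_N-g)\Big|\le Cp/L,\qquad |z|\le1.\tag{C3}$$
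Indeed, for $|z|=1$ the final phase is monotone in $\eta$. By (7) it varies by at most $CL^{3/2}$ on $\eta\le L$. Integration by parts bounds that part by $CpL^{3/2}\varepsilon$, and the remaining currents have mass at most $C/L$. The maximum principle extends the bound to the disk.

*Step 2: removing the dependence between input and kicks.* For a prescribed admissible $q$, let $z_j^q(n)$ be the response of neuron $j$ to $q$ and its own kicks. These responses are independent across $j$.

The unit-time transfer matrices are bounded by $e^{C\sqrt L}$ on the complex disk $|\eta|\le2L$. Their $k$th Taylor coefficients in $\eta/L$ are therefore at most $2^{-k}e^{C\sqrt L}$. To specify one such matrix on $[-L,L]$ within $e^{-C_1L^{3/2}}$, it suffices to give $O(L^{3/2})$ coefficients to $O(L^{3/2})$ digits each. Doing so for all $L$ steps divides the admissible inputs into at most $e^{CL^4}$ classes.

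Products of these matrices and rotations, and their inverses, have norm at most $e^{CL^{3/2}}$. For $C_1$ large, two inputs of one class thus give responses within $1/L$, for all kicks and all $|\eta_j|\le L$.

Hoeffding's inequality and a union bound over class representatives now give, for each bin and each $n$,
$$\mathbb E\sup_q\Big|\frac1N\sum_{\eta_j\in\beta}\big(z_j^q(n)^p-\mathbb Ez_j^q(n)^p\big)\Big|\le C\sqrt{\frac{g_N(\beta)L^4}N}+\frac{2p\,g_N(\beta)}L .$$
The sum over bins is at most $Cp\sqrt{B/L}$.

*Step 3: forgetting the initial state.* Fix $q$. All kick sequences have the same law, so
$$\mathbb Ez_j^q(n)^p=\mathbb E_\omega\mathbb E_\xi\big[M_{\eta_j}(n,0)(z_j^0e^{2i\sigma\xi})^p\big],$$
with one common sequence $\omega$ and with $\xi$ uniform on $[-1,1]$. Fix $\omega$ as well.

Let $\mathcal D$ be the Dirichlet space of analytic functions modulo constants, with $\|\sum f_kz^k\|^2=\sum k|f_k|^2$. This norm is invariant under automorphisms of the disk. If $z_0$ is the disk coordinate of $Q(0)$, the functional
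$$l_j(f)=\mathbb E_\xi f(z_j^0e^{2i\sigma\xi})-f(z_0)$$
satisfies
$$\|l_j\|^2\le\sum_{k\ge1}\frac{[\min(1,(2\sigma k)^{-1})+\varrho^k]^2}k\le C\Lambda .$$
This is why only the logarithm of the kick size enters.

Equip $\mathcal D^N$ with the averaged inner product, and consider the vectors $f_n=(M_{\eta_j}(n,0)^p)_j$. By conformal invariance, for $n\ge m$ the product $\langle f_n,f_m\rangle$ equals $p$ times the coefficient of $z^p$ in $\int M_\eta(n,m)^p\,dg_N$.

By (C3) and Poisson's formula, this last function is uniformly within $Cp/L$ of $M_\zeta(n,m)^p$. The image of $M_\zeta(n,m)$ has diameter at most $C\varrho^{n-m}$. Hence
$$|\langle f_n,f_m\rangle|\le Cp^2(\varrho^{|n-m|}+1/L).$$
The Gram matrix of $f_0,\dots,f_{L-1}$ therefore has norm at most $Cp^2$. By duality,
$$\sum_{n<L}\Big|\frac1N\sum_{\eta_j\in\beta}l_j\big(M_{\eta_j}(n,0)^p\big)\Big|^2\le Cp^2\Lambda\,g_N(\beta).$$
By Cauchy–Schwarz, the absolute values, summed over bins and averaged over $n$, are at most $Cp\sqrt{B\Lambda/L}$.

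Finally, apply (C3) at $z=z_0$ in each bin, at total cost $CBp/L$, and average over $\omega$. Steps 1 and 3 hold for every admissible $q$, and Step 2 is uniform in $q$. We may thus insert $q=q_N$, which proves (C2).

### From harmonics to spikes

Let $\delta_n=\sum_\beta\sup_{\text{arcs }\Gamma}|(\mu_n-\bar\mu_n)(\beta\times\Gamma)|$. By Lemma 1 and the contraction above, the phase density of $\bar\mu_n$ is bounded by $C$.

Selberg's construction [17] places the indicator of any arc between two trigonometric polynomials of degree $P$. Their $L^1$ errors are $O(1/P)$, and their $p$th coefficients are $O(1/(1+|p|))$. Taking $P=\lambda^4$ and using (C2), we find
$$\mathbb E\,\frac1L\sum_{n<L}\delta_n\le C\Big(\frac BP+B\varepsilon+P\sqrt{B\Lambda/L}\Big)\le\frac C\lambda .\tag{C4}$$

Fix $t\in[n,n+1]$ and $b\in[0,\pi)$. For a neuron with $\varphi(n)=\varphi\in[0,\pi)$, set
$$X(\eta,\varphi)=\lfloor(\varphi(t)-b)/\pi\rfloor .$$
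This is its spike count in $(n,t]$ minus the indicator of $\varphi(t)\bmod\pi<b$. On a bin $[\alpha,\alpha+h)$, monotonicity gives
$$X(\eta,\varphi)\le X(\alpha+h,\varphi)\le X(\eta+h,\varphi).$$
The middle function is a constant of size $O(\lambda)$ plus the indicator of an arc. Using (8) outside the bins, we obtain
$$\int X\,d\mu_n\le\int X(\eta+h,\varphi)\,d\bar\mu_n+\delta_n+C/\lambda .$$
The analogous lower bound holds with $\eta-h$.

Lemma 1 evaluates these shifted integrals, since the shift amounts to adding $\pm h\,dt$ to the input after time $n$. The resulting complex voltages are within $C(\sigma+h)$ of $Q$. Indeed, each common kick moves a point of $|z|\le\varrho$ by hyperbolic distance at most $C\sigma$, and contraction makes these errors summable. Gronwall's inequality covers the last unit interval.

Taking $b=0$ controls the spike count. Subtracting the estimate for general $b$ controls the voltage distribution. Therefore
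$$e_n\le C(\delta_n+\sigma+1/\lambda).$$
Combine this with (C4), sum over consecutive windows covering $[0,T+w]$, and apply (C1). This gives (10). ∎
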